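\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bF}{\bar F}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{propo}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}

\title{Slow-to-start traffic with general delays:\\
critical density and a sharp moment condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Point cars move on the line at speed $0$ or $1$ without overtaking. A stopped
car restarts a random delay after the road ahead is cleared. For exponential
delays of mean $m$ and Poisson initial positions of density $\lambda$, it is
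known that cars stop finitely often exactly when $\lambda m<1$. We let the
delays be iid with an arbitrary law on $(0,\infty)$. If the initial gaps are
iid and collisions are possible, we prove that cars stop finitely often if and
only if $\lambda m<1$. This includes the critical case and needs no further
moments. For stationary ergodic gaps, $\lambda m<1$ is sufficient if the delays
have a finite moment of order $3/2$; under this moment condition, cars that
stop infinitely often have mean speed $1/(\lambda m)$. Both statements fail
under every moment condition of smaller order. Finally, for Poisson initial
positions with $\lambda m<1$, the final relative positions are Poisson if and
only if the delays are exponential or constant.
\end{abstract}

\section{Introduction}

Slow-to-start rules express the time a driver loses when leaving a jam. They
were added to the automaton of Nagel and Schreckenberg \cite{NS} to produce
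stable jams and metastability; see Schadschneider and Schreckenberg \cite{SS},
Barlovic, Santen, Schadschneider and Schreckenberg \cite{BSSS}, and Gray and
Griffeath \cite{GG}. In 2007 C\'aceres, Ferrari and Pechersky \cite{CFP}
proposed a version in continuous space and time, with Poisson initial positions
of density $\lambda$ and exponential delays of mean $1$. By identifying an
$M/M/1$ queue in the model, they proved that for $\lambda<1$ each car stops
finitely often and the final relative positions are Poisson. They also remarked
that the identification extends to ergodic initial positions. In 2020 Ferrari
and Rolla \cite{FR} treated $\lambda\ge1$ by means of coalescing Poisson
processes: cars stop infinitely often, their mean speed is $1/\lambda$, and the
jams have Brownian scaling limits. Shneer and Stolyar \cite{ShSt} studied
condensation in a related lattice model with geometric delays. In these three
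papers the delays have no memory, and we know of no results on the model of
\cite{CFP} without this assumption.

We study the model with an arbitrary delay law of mean $m$. One might expect to
find an $M/G/1$ queue, but this is not what happens. For instance, with
constant delays all cars start together and never collide, however large
$\lambda$ is. We show that for iid gaps such a total absence of collisions is
the only exception to the rule that cars stop finitely often exactly when
$\lambda m<1$. For ergodic gaps the mean delay does not decide the question. We
prove that $\lambda m<1$ suffices when the delays have a moment of order $3/2$,
and that under any moment condition of smaller order cars may stop infinitely
often at arbitrarily low density. The same exponent is sharp for the formula
$1/(\lambda m)$ for the speed of jammed traffic, even with Poisson initial
positions. We also find all delay laws that preserve a Poisson configuration
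with $\lambda m<1$.

Our main tool is a family of independent random walks, one for each jam, which
remain ordered as long as the jams exist. For exponential delays these are the
walks of \cite{FR}. In general, the flow of cars through a point follows one of
these walks for a while and then switches to another, and each switch
introduces a bias. The proofs consist in estimating the number of switches and
the number of surviving walks.

Section \ref{S2} contains the model and the statements, and Section \ref{S3}
introduces the walks. Independent gaps are treated in Section \ref{S4} for
$\lambda m\ne1$ and in Section \ref{S5} for $\lambda m=1$. Section \ref{S6}
describes the flow in jammed traffic. In Section \ref{S7} we show that the
moment of order $3/2$ is sufficient and in Section \ref{S8} that it cannot be
weakened. Section \ref{S9} deals with the final positions.

\section{Definition of model and main results}
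\label{S2}

Cars are labeled by $\Z$ and travel to the left. Car $j$ is initially at rest
at $y_j$, where $y_0=0$. We always assume that the \emph{gaps}
$g_j:=y_{j+1}-y_j$ are strictly positive and form a stationary ergodic sequence
with mean $1/\lambda\in(0,\infty)$. Thus we work with the Palm version of an
ergodic point process of density $\lambda$; almost sure statements about all
cars carry over to the spatially stationary version. We speak of a
\emph{Poisson start} when the gaps are iid exponential.

The \emph{delays} $(\xi_{i,j};\,i\le j)$ are iid and independent of the gaps,
with law $F$ on $(0,\infty)$ and mean $m\in(0,\infty]$. Car $j$ uses
$\xi_{i,j}$ if it has to start from $y_i$. We write $\xi,\xi',g$ for
independent variables distributed as two delays and a gap, and put
$F(x):=\P(\xi\le x)$ and $\bF(x):=\P(\xi>x)$ for $x\in\R$.

Car $j$ leaves $y_j$ at time $\xi_{j,j}$ and moves at speed $1$. If it reaches
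a site $y_i$ no later than car $j-1$ leaves it, then it stops there, and
restarts $\xi_{i,j}$ time units after the departure of car $j-1$. As in
\cite{FR}, we write the time at which car $j$ leaves $y_i$ as $T_{i,j}-y_i$.
The car reaches $y_i$ at time $T_{i+1,j}-y_i$, so the rule reads
$T_{j,j}=y_j+\xi_{j,j}$ and, for $i<j$,
\begin{equation}
\label{rec}
T_{i,j}=
\begin{cases}
T_{i,j-1}+\xi_{i,j}&\text{if } T_{i+1,j}\le T_{i,j-1},\\
T_{i+1,j}&\text{otherwise.}
\end{cases}
\end{equation}
By induction on $j-i$ this defines all the $T_{i,j}$, and with them the
position $\pi_j(t)$ of car $j$ at time $t$.

We say that car $j$ \emph{stops} at $y_i$ if $i=j$ or if the first case of
\eqref{rec} occurs. Let
\[
J_j:=\{i\le j:\ \text{car $j$ stops at } y_i\},\qquad N_j:=|J_j|.
\]
By Lemma \ref{l:01} below, either almost surely all the $N_j$ are finite, or
almost surely all are infinite. We call the traffic \emph{free} in the first
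case and \emph{jammed} in the second. In free traffic $\pi_j(t)=s_j-t$ for all
large $t$, where
\[
s_j:=\max_{i\le j}T_{i,j}
\]
is the \emph{final relative position} of car $j$.

No car ever collides with another unless
\begin{equation}
\label{coll}
\P(\xi\ge g+\xi')>0 .
\end{equation}
For a Poisson start, \eqref{coll} just says that the delays are not constant.

\begin{teo}
\label{t:iid}
Assume that the gaps are iid and that \eqref{coll} holds. Then the traffic is
free if $\lambda m<1$ and jammed if $\lambda m\ge1$. In the first case
$\E N_0<\infty$, and for a Poisson start $\E N_0\le 1/(1-\lambda m)$.
\end{teo}

The next two results hold for all stationary ergodic gaps. The first needs no
moment assumption.

\begin{propo}
\label{p:jam}
(a) If $\lambda m>1$ and $F$ has unbounded support, then the traffic is jammed.

(b) If the traffic is jammed, then for each $r\ge1$ the times between
successive departures from the origin,
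$(T_{0,j+k}-T_{0,j+k-1};\,1\le k\le r)$, converge in total variation to $r$
independent variables with law $F$, as $j\to\infty$.
\end{propo}

\begin{teo}
\label{t:erg}
Assume $\E\xi^{3/2}<\infty$.

(a) If $\lambda m<1$, then the traffic is free.

(b) If the traffic is jammed, then almost surely
$-\pi_j(t)/t\to1/(\lambda m)$ as $t\to\infty$, for every $j$.
\end{teo}

In particular, for iid gaps satisfying \eqref{coll} and
$\E\xi^{3/2}<\infty$, each car has mean speed $\min\{1,1/(\lambda m)\}$. The
moment condition is optimal in both parts of Theorem \ref{t:erg}.

\begin{teo}
\label{t:sharp}
Let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing, with
$\varphi(x)=o(x^{3/2})$ as $x\to\infty$. There is a delay law with $m\le2$ and
$\E\varphi(\xi)<\infty$ such that the traffic is jammed and
\begin{equation}
\label{zero}
\liminf_{t\to\infty}|\pi_0(t)|/t=0\quad\text{almost surely}
\end{equation}
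in each of the following cases:

(a) for the Poisson start of density $2$;

(b) for every $\lambda\in(0,2]$, for a suitable stationary ergodic sequence of
gaps with mean $1/\lambda$.
\end{teo}

The last result is a converse to the Poisson property found in \cite{CFP}.
Under the Palm measure, that property says that the \emph{final spacings}
$h_j:=s_j-s_{j-1}$ are iid exponential with rate $\lambda$.

\begin{teo}
\label{t:poi}
Consider a Poisson start with a fixed density $\lambda$ such that
$\lambda m<1$. The final spacings are iid exponential with rate $\lambda$ if
and only if the delays are exponential or constant.
\end{teo}

\section{Random walks associated to jams}
\label{S3}

Let $L_i$ be the number of cars that stop at $y_i$, car $i$ included, and let
\[
W_{i,j}:=y_i+\xi_{i,i}+\dots+\xi_{i,j},\qquad j\ge i-1,
\]
with $W_{i,i-1}=y_i$. Given the gaps, these are independent random walks in
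$j$. For $i\le j$ define the \emph{leader}
\[
I_{i,j}:=\min(J_j\cap[i,j]),
\]
the label of the last stop made by car $j$ up to its departure from $y_i$.

\begin{lem}
\label{l:str}
(a) $T_{i,j}$ is nonincreasing in $i$, strictly increasing in $j$, and larger
than $y_j$.

(b) $i\in J_j$ if and only if $i\le j<i+L_i$, and in this case
$T_{i,j}=W_{i,j}$. In particular $J_{j+1}\subset J_j\cup\{j+1\}$.

(c) $T_{i,j}=W_{I_{i,j},j}$. If $i<k$ both belong to $J_j$, then
$W_{i,j}>W_{k,j}$.
\end{lem}

\paragraph{Proof}
In the first case of \eqref{rec} we have $T_{i,j}>T_{i,j-1}\ge T_{i+1,j}$, and
in the second $T_{i,j}=T_{i+1,j}>T_{i,j-1}$. This gives (a). If car $j>i$ does
not stop at $y_i$, then $T_{i,j}=T_{i+1,j}<T_{i+1,j+1}$, so car $j+1$ does not
stop there either. This gives (b). For $i<j$, the inequality
$T_{i,j}\ge T_{i+1,j}$ is strict exactly when $i\in J_j$, which gives (c).
\qed

\paragraph{Dependence on gaps and delays}
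The variable $T_{i,j}-y_i$ and the set $J_j\cap[i,j]$ are functions of
$g_i,\dots,g_{j-1}$ and $(\xi_{k,l};\,i\le k\le l\le j)$. The event
$\{i\in J_j\}$ does not involve $\xi_{i,l}$ for $l\ge j$. Hence $L_i$ is a
stopping time for the walk $W_{i,\cdot}$, given all other variables. The time at
which the jam at $y_i$ dissolves,
\[
B_i:=\sum_{0\le n<L_i}\xi_{i,i+n},
\]
therefore satisfies Wald's identity $\E B_i=m\,\E L_i$. Put
\[
\cF_j:=\sigma(g_k,\,k\le j;\ \xi_{k,l},\,k\le l\le j),\qquad
\cG_j:=\cF_j\vee\sigma(g_k,\,k\in\Z).
\]
The sequence $((g_i,(\xi_{i,i+n})_{n\ge0});\,i\in\Z)$ is stationary and ergodic,
being the product of an ergodic sequence and an iid one. Below, stationarity
and ergodicity refer to this shift of the labels.

\begin{lem}
\label{l:01}
(a) $L_i<\infty$ almost surely, and $\E N_0=\E L_0$.

(b) The traffic is either free or jammed.

(c) In free traffic $s_j/j\to1/\lambda$ almost surely as $j\to\infty$, and
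\begin{equation}
\label{step}
s_{j+1}\le\max\{s_j,y_{j+1}\}+\max\{\xi_{i,j+1}:\,i\in J_j\cup\{j+1\}\}.
\end{equation}
\end{lem}

\paragraph{Proof}
(a) For constant delays $L_i=1$. For other delays, suppose that
$\P(L_0=\infty)>0$. By ergodicity there are almost surely $i<k$ with
$L_i=L_k=\infty$. Then $W_{i,j}>W_{k,j}$ for all $j\ge k$, by Lemma
\ref{l:str}(c). This has probability zero for each pair $i<k$, since a
nondegenerate symmetric random walk is unbounded below. Next,
$\E N_0=\sum_{n\ge0}\P(L_{-n}>n)=\E L_0$.

(b) The events $\{N_j<\infty\}$ increase with $j$ and have the same probability.
So they coincide almost surely, and ergodicity applies.

(c) The sequence $s_j-y_j$ is stationary and its increments are at least $-g_j$.
By the ergodic theorem $(s_j-y_j)/j$ has an almost sure limit in
$(-\infty,\infty]$. It tends to $0$ in probability, so the limit is $0$.
Finally, $s_{j+1}=W_{i,j}+\xi_{i,j+1}$ for some $i\in J_j\cup\{j+1\}$, and for
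each such $i$ we have $W_{i,j}\le\max\{s_j,y_{j+1}\}$.
\qed

\paragraph{Changes of leader}
For $i<j$ let
\[
\chi_{i,j}:=\one\{I_{i,j}\ne I_{i,j-1}\}=\one\{I_{i,j-1}\notin J_j\},\qquad
\eta_{i,j}:=\xi_{I_{i,j-1},\,j}.
\]
By Lemma \ref{l:str}, $I_{i,j}$ is nondecreasing in $j$ and
\begin{equation}
\label{lead}
T_{i,j}-T_{i,j-1}\ge\eta_{i,j}(1-\chi_{i,j}),\quad
\text{with equality if }\chi_{i,j}=0.
\end{equation}
The leader $I_{i,j-1}$ is $\cG_{j-1}$-measurable, and $\{k\in J_j\}$ does not
involve $\xi_{k,j}$. Therefore
\begin{equation}
\label{ind}
\text{given $\cG_{j-1}$, the variable $\eta_{i,j}$ has law $F$ and is
independent of $\chi_{i,j}$.}
\end{equation}
In particular, for fixed $i$ the variables $(\eta_{i,j};\,j>i)$ are iid with
law $F$.

\section{Independent gaps away from the critical density}
\label{S4}

In this section and the next the gaps are iid and \eqref{coll} holds.

\paragraph{Proof of Theorem \ref{t:iid} for $\lambda m<1$}
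Let $\beta:=\inf\{n\ge1:\,W_{0,n-1}\le y_n\}$. This is the number of customers
in a busy period of a queue with interarrival times $g_k$ and service times
$\xi_{0,k}$. Since $T_{1,n}>y_n$, car $\beta$ does not stop at $y_0$, so
$L_0\le\beta$. Being the first weak descending ladder time of a random walk
with negative drift, $\beta$ has finite mean. For exponential gaps the
undershoot $y_\beta-W_{0,\beta-1}$ has mean $1/\lambda$, and Wald's identity
gives $\E\beta=1/(1-\lambda m)$. Now use $\E N_0=\E L_0$.
\qed

\paragraph{Growing a single jam}
We need an event on which one jam becomes large while the jams behind it
dissolve at once. There are bounded sets $A,A',\Gamma\subset(0,\infty)$ such
that $\P(\xi\in A)$, $\P(\xi\in A')$ and $\P(g\in\Gamma)$ are positive and,
with $a:=\sup A>0$,
\begin{equation}
\label{sets}
\inf A'\ge\sup\Gamma+a,\qquad a-\inf A<\inf\Gamma .
\end{equation}
Indeed, if $\P(\xi>g+\xi')>0$, the support of $(\xi,g,\xi')$ contains a point
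with positive coordinates that satisfies this strict inequality. Take
$A',\Gamma,A$ to be small neighborhoods of its coordinates. Otherwise
$\operatorname{ess\,sup}\xi\le\operatorname{ess\,inf}g+
\operatorname{ess\,inf}\xi$. Then \eqref{coll} forces equality and forces these
three values to be atoms, and we take the corresponding singletons.

For $n\ge1$ consider the event of positive probability
\[
\cE_n:=\{g_k\in\Gamma,\ \xi_{0,k}\in A'\text{ for }0\le k\le n;\
\xi_{k,k}\in A\text{ for }1\le k\le n\}\in\cF_n .
\]

\begin{lem}
\label{l:grow}
On $\cE_n$ we have $J_n\cap[0,n]=\{0,n\}$, $T_{1,j}=T_{n,j}$ for all $j\ge n$,
and
\[
T_{0,k}=W_{0,k}\ge y_{k+1}+(k+1)a\qquad\text{for }0\le k\le n .
\]
\end{lem}

\paragraph{Proof}
The second inequality in \eqref{sets} gives $T_{k,k}<T_{k+1,k+1}$, that is
$L_k=1$, for $1\le k<n$. Hence $T_{1,j}=T_{n,j}$ for $j\ge n$, and
$T_{1,k}=T_{k,k}\le y_k+a$ for $1\le k\le n$. The first inequality in
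\eqref{sets} gives the stated bound on $W_{0,k}$. Thus
$T_{1,k}\le W_{0,k-1}$ for $1\le k\le n$, and by induction cars $1,\dots,n$ all
stop at $y_0$.
\qed

\medskip
Above the critical density, a large jam fed by free traffic has a positive
chance of growing forever. The same mechanism is behind cluster formation in
\cite{ShSt}. Here it leads to a contradiction.

\paragraph{Proof of Theorem \ref{t:iid} for $\lambda m>1$}
Suppose that the traffic is free. For $n\ge1$ let
\[
R_n:=\sup_{j>n}\Big(T_{n,j}-y_{n+1}-\sum_{n<k<j}\xi_{0,k}\Big).
\]
This is almost surely finite, because $T_{n,j}\le s_j$ and
$s_j/j\to1/\lambda<m$. The law of $(R_n,g_n,\xi_{n,n})$ does not depend on $n$,
and this triple is independent of the other variables in the definition of
$\cE_n$. So for large $n$ the event $\cE_n\cap\{R_n\le(n+1)a\}$ has positive
probability. On it, Lemma \ref{l:grow} gives $L_0>n$ and
$T_{1,j}=T_{n,j}\le W_{0,j-1}$ for all $j>n$. Hence $L_0=\infty$, which
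contradicts Lemma \ref{l:01}(a).
\qed

\section{Independent gaps at the critical density}
\label{S5}

We finish the proof of Theorem \ref{t:iid}. Let $\lambda m=1$ and suppose that
the traffic is free. Put
\[
Q_j:=s_j-y_{j+1}\quad(j\in\Z),\qquad Z_j:=T_{0,j}-y_{j+1}\quad(j\ge0),
\]
both $\cF_j$-measurable, and let $\nu:=\inf\{j\ge0:\,Z_j\le0\}$. In the
terminology of \cite{CFP}, cars $0,\dots,\nu$ form a traffic cycle. We first
show that $\E\nu<\infty$. We then show that this makes changes of leader too
rare to bring $Z$ down in finite mean time.

\paragraph{Cycles have finite mean}
By \eqref{coll} the delays are not constant, so $F(u)>0$ for some $u<m$. Also
$\P(g\ge m)>0$, since $\E g=m$. By \eqref{step},
\[
\P\big(Q_{j+1}\le Q_j^+-(m-u)\,\big|\,\cF_j\big)\ge
F(u)^{N_j+1}\,\P(g\ge m)>0 .
\]
Choose $n\ge1$ with $\P(Q_0\le n(m-u))>0$. Iterating, we get $\P(Q_n\le0)>0$.
By stationarity, $\P(Q_{-1}\le0)>0$.

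If $Q_{-1}\le0$, then $T_{i+1,0}>y_0\ge T_{i,-1}$ for all $i<0$, so $J_0=\{0\}$.
Therefore
\begin{equation}
\label{regen}
s_j=T_{0,j}\ \text{ for all } j\ge0\quad\text{on the event }\{s_{-1}\le y_0\}.
\end{equation}
On this event $\nu+1$ is the return time of the stationary sequence $Q$ to
$(-\infty,0]$. The event belongs to $\cF_{-1}$ and so is independent of $\nu$.
Kac's formula \cite{Kac} says that in an ergodic system the mean return time to
an event, given that event, is the inverse of its probability. Hence
$\E(\nu+1)=1/\P(Q_{-1}\le0)<\infty$.

Since $T_{0,\nu}\le y_{\nu+1}<T_{1,\nu+1}$, we have $L_0\le\nu+1$. Wald's
identity now gives
\begin{equation}
\label{fin}
\E B_0<\infty,\qquad \E y_{\nu+1}<\infty .
\end{equation}

\paragraph{A test function}
We use a convex test function in the manner of Lamperti \cite{Lam}. The
function $q(z):=\P(B_0>z)$ is nonincreasing and, by \eqref{fin}, integrable on
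$(0,\infty)$. The variable $X:=\xi-g$ has mean zero and is not constant, so
$\P(X\le-\delta)\ge\delta$ for some $\delta>0$. Let $K:=4m/\delta^3$, choose
$z_0>\delta$ with $K\int_{z_0-\delta}^\infty q(w)\,dw\le1$, and set
\[
f(z):=z+K\int_{z_0-\delta}^\infty(z-w)^+q(w)\,dw .
\]
Then $f$ is convex and $1\le f'\le2$. For $z>z_0$ the quantity
$f(z+x)-f(z)-xf'(z)$ is nonnegative for all $x$, and at least
$K\delta^2q(z)/2$ for $x\le-\delta$. Therefore
\[
\E f(z+X)\ge f(z)+2m\,q(z)\qquad\text{for }z>z_0 .
\]
Write $\eta_j:=\eta_{0,j}$ and $\chi_j:=\chi_{0,j}$. By \eqref{lead} and
$1\le f'\le 2$,
\[
f(Z_j)\ge f(Z_{j-1}+\eta_j-g_j)-2\eta_j\chi_j .
\]
By \eqref{ind}, given $\cF_{j-1}$ the variable $\eta_j-g_j$ has the law of $X$,
and $\E[\eta_j\chi_j\,|\,\cF_{j-1}]=m\,\E[\chi_j\,|\,\cF_{j-1}]$. So on
$\{Z_{j-1}>z_0\}$,
\begin{equation}
\label{drift}
\E[f(Z_j)-f(Z_{j-1})\,|\,\cF_{j-1}]\ge
2m\big(q(Z_{j-1})-\E[\chi_j\,|\,\cF_{j-1}]\big).
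\end{equation}

\paragraph{Counting the changes of leader}
Fix $n\ge1$ with $(n+1)a>z_0+2m$, and let $\E'$ denote expectation given
$\cE_n$. Put $\tau:=\inf\{j>n:\,Z_j\le z_0\}$ and $\tau_r:=\min\{\tau,r\}$ for
$r>n$. By Lemma \ref{l:grow}, on $\cE_n$ we have $Z_n\ge(n+1)a$ and $\nu>n$, so
$\tau\le\nu$.

We charge each change of leader to the label of the new leader. On $\cE_n$ the
new leaders at times $j\in(n,\tau_r]$ are distinct and belong to $[n,\tau_r]$,
because $J_n\cap[0,n]=\{0,n\}$. If $k=I_{0,j}>n$, then
\[
y_k+B_k\ge W_{k,j}=T_{0,j}>T_{0,k-1},
\]
that is, $B_k>Z_{k-1}$. Thus
\[
\sum_{n<j\le\tau_r}\chi_j\le1+\sum_{n<k\le\tau_r}\one\{B_k>Z_{k-1}\}.
\]
The variable $B_k$ is independent of $\cF_{k-1}$, while $Z_{k-1}$ and
$\cE_n\cap\{k\le\tau_r\}$ are $\cF_{k-1}$-measurable. Hence
\[
\E'\sum_{n<j\le\tau_r}\chi_j\le1+\E'\sum_{n<k\le\tau_r}q(Z_{k-1}).
\]
Summing \eqref{drift} over $n<j\le\tau_r$, we obtain
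\[
\E'f(Z_{\tau_r})\ge f((n+1)a)-2m .
\]
For $0\le j\le\nu$ both $T_{0,j}$ and $y_{j+1}$ lie in $[0,y_{\nu+1}]$, so
$|Z_{\tau_r}|\le y_{\nu+1}$. By \eqref{fin} and dominated convergence,
\[
f(z_0)\ge\E'f(Z_\tau)\ge f((n+1)a)-2m>f(z_0).
\]
This contradiction shows that the traffic is jammed.
\qed

\section{Flow in jammed traffic}
\label{S6}

In this section and the next the gaps are only assumed stationary and ergodic.

\paragraph{Proof of Proposition \ref{p:jam}}
(a) Suppose that the traffic is free. By Lemma \ref{l:01}(c), the variable
$R:=\sup_{j\ge1}(T_{1,j}-\sum_{0<k<j}\xi_{0,k})$ is almost surely finite. It is
independent of $\xi_{0,0}$, so $\P(\xi_{0,0}\ge R)>0$. On this event
$L_0=\infty$, contrary to Lemma \ref{l:01}(a).

(b) The set $J_{j-1}\setminus J_j=\{i:\,i+L_i=j\}$ has expected size
$\sum_{n\ge1}\P(L_0=n)=1$, so it is almost surely finite. In jammed traffic
$I_{i,j-1}\to-\infty$ as $i\to-\infty$. Therefore
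\begin{equation}
\label{rho}
\rho_j:=\inf\{r\ge1:\ \chi_{i,j}=0\text{ for all }i\le j-r\}<\infty
\quad\text{almost surely.}
\end{equation}
The sequence $(\rho_j)$ is stationary, so
$\P(\chi_{0,j}=1)\le\P(\rho_0>j)\to0$. By \eqref{lead}, with probability tending
to one the vector in the statement equals $(\eta_{0,j+k};\,1\le k\le r)$, whose
coordinates are iid with law $F$.
\qed

\medskip
Let $t_n:=T_{-n,0}-y_{-n}$ be the time at which car $0$ leaves $y_{-n}$.

\begin{lem}
\label{l:low}
In jammed traffic, $\liminf_n t_n/n\ge m$ almost surely.
\end{lem}

\paragraph{Proof}
Fix $M>0$ and $r\ge1$. If $\chi_{-n,j}=1$, then $\rho_j>j+n$. So \eqref{lead}
gives
\[
t_n\ge\sum_{-n<j\le0}\min\{\eta_{-n,j},M\}
-M\Big(r+\sum_{-n<j\le0}\one\{\rho_j>r\}\Big).
\]
For each $n$ the first sum consists of $n$ iid bounded terms. By Hoeffding's
inequality and the Borel--Cantelli lemma, its ratio to $n$ tends almost surely
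to $\E\min\{\xi,M\}$. Applying the ergodic theorem to the second sum, we get
\[
\liminf_n t_n/n\ge\E\min\{\xi,M\}-M\,\P(\rho_0>r).
\]
Let $r\to\infty$, using \eqref{rho}, and then $M\to\infty$.
\qed

\section{Delays with a moment of order $3/2$}
\label{S7}

Assume $\E\xi^{3/2}<\infty$. The letter $C$ denotes constants that do not depend
on $n$.

The walks $W_{-n,\cdot}$ use disjoint sets of delays. A law of large numbers for
all the sums $W_{-n,0}-y_{-n}$ at once would require a second moment, by the
theorem of Hsu, Robbins and Erd\H{o}s \cite{HR,Erd}. We gain half a moment
because only the walks of surviving jams matter. To count them we adapt a
pairing argument familiar from coalescing random walks; see Bramson and
Griffeath \cite{BG}.

\begin{lem}
\label{l:tail}
$\P(L_0>n)\le C/\sqrt n$ and $\E\min\{L_0,n\}\le C\sqrt n$ for all $n\ge1$.
\end{lem}

\paragraph{Proof}
We may assume that the delays are not constant. Let $X_1,X_2,\dots$ be
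independent copies of $\xi-\xi'$. There is $\kappa\in(0,1)$ such that
\begin{equation}
\label{anti}
\P(X_1+\dots+X_\ell\ge\kappa\sqrt\ell\,)\ge\kappa\qquad\text{for all }\ell\ge1.
\end{equation}
To see this, choose $M$ with $\P(0<|X_1|\le M)>0$. The sum of the symmetric
variables $X_k\one\{|X_k|\le M\}$ satisfies such a bound by the Paley--Zygmund
inequality. Given these variables, the remainder of the sum is symmetric, so it
is nonnegative with probability at least $1/2$.

Fix $n$. For integers $0\le t\le n$ let $V_t:=J_t\cap[-n,-1]$ and
$v_t:=\E|V_t|$. The sets $V_t$ decrease in $t$. For $-n\le i\le-1$, the
difference $W_{i,t}-y_i$ is a sum of at most $3n$ delays. The inequality of von
Bahr and Esseen \cite{vBE} states that
$\E|\sum Y_k|^{p}\le2\sum\E|Y_k|^{p}$ for independent centered $Y_k$ and
$1\le p\le2$. With $p=3/2$ it gives
\[
\P(W_{i,t}>3n(m+1))\le C/\sqrt n .
\]

Let $\ell\ge1$ with $t+\ell\le n$. Cover the interval $[y_{-n},3n(m+1)]$ by
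consecutive cells of length $\kappa\sqrt\ell$. Form, in a $\cG_t$-measurable
way, as many disjoint pairs $i<k$ in $V_t$ as possible such that $W_{i,t}$ and
$W_{k,t}$ lie in the same cell. At most one label per cell remains unpaired,
apart from those whose walk lies above the interval. Since
$\E|y_{-n}|=n/\lambda$ and $\ell\le n$, the expected number of unpaired labels
is at most $x:=C_1n/\sqrt\ell$, where $C_1$ does not depend on $n,t,\ell$.

By \eqref{anti}, given $\cG_t$ each pair satisfies
$W_{k,t+\ell}\ge W_{i,t+\ell}$ with probability at least $\kappa$. In that case
one of its members is missing from $V_{t+\ell}$, by Lemma \ref{l:str}(c). Hence
$v_{t+\ell}\le v_t-\kappa(v_t-x)/2$, that is,
\[
v_{t+\ell}-x\le(1-\kappa/2)(v_t-x).
\]
Fix an integer $r$ with $(1-\kappa/2)^r\le1/4$. Then
\[
v_{t+r\ell}\le v_t/4+C_1n/\sqrt\ell\qquad\text{whenever }t+r\ell\le n .
\]
Put $u_p:=r(4^p-1)/3$ and apply this with $t=u_p$ and $\ell=4^p$. Since
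$v_0\le n$, induction gives $v_{u_p}\le\max\{1,4C_1\}\,n2^{-p}$ as long as
$u_p\le n$. The largest such $p$ satisfies $r4^{p+1}>n$, so $v_n\le C\sqrt n$.
On the other hand,
\[
v_n=\sum_{i=-n}^{-1}\P(L_i>n-i)\ge n\,\P(L_0>2n).
\]
This proves the first bound, and the second follows by summation.
\qed

\begin{lem}
\label{l:up}
For each $\eps>0$, almost surely all but finitely many $i\in J_0$ satisfy
\[
W_{i,0}-y_i\le(m+\eps)(|i|+1).
\]
\end{lem}

\paragraph{Proof}
By stationarity and the Borel--Cantelli lemma it suffices to show that
$\P(L_0\ge n,\ W_{0,n-1}>(m+\eps)n)$ is summable. We truncate at
$b:=\eps n/4$, as in Fuk and Nagaev \cite{FN}. The event $\{L_0>k\}$ is
independent of $\xi_{0,k}$, so Lemma \ref{l:tail} gives
\[
\P\Big(L_0\ge n,\ \max_{0\le k<n}\xi_{0,k}>b\Big)
\le\sum_{0\le k<n}\P(L_0>k)\,\bF(b)\le C\sqrt n\,\bF(\eps n/4).
\]
This is summable because $\E\xi^{3/2}<\infty$.

Let $\zeta_k:=\min\{\xi_{0,k},b\}$, so that
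$\E\zeta_k^2\le b^{1/2}\E\xi^{3/2}$. For $n\ge2$ define $\theta>0$ by
$e^{\theta b}=\sqrt n$. Since $(e^u-1-u)/u^2$ is increasing,
\[
\E e^{\theta\zeta_k}\le1+\theta m+b^{-2}e^{\theta b}\,\E\zeta_k^2
\le\exp(\theta m+C/n).
\]
Hence $\P(\sum_{0\le k<n}\zeta_k>(m+\eps)n)\le Ce^{-\theta\eps n}=Cn^{-2}$,
which is also summable.
\qed

\paragraph{Proof of Theorem \ref{t:erg}}
(a) For $i\in J_0$ we have $W_{i,0}=T_{i,0}>0$, so $W_{i,0}-y_i>|y_i|$. Also
$|y_i|/|i|\to1/\lambda$. Lemma \ref{l:up} with $m+\eps<1/\lambda$ shows that
$J_0$ is finite.

(b) By (a), $m\ge1/\lambda$. By Lemma \ref{l:up}, all but finitely many
$i\in J_0$ satisfy $W_{i,0}\le(m-1/\lambda+2\eps)|i|$. Now $T_{-n,0}=W_{i,0}$
with $i=I_{-n,0}$, and this label is at least $-n$ and tends to $-\infty$.
Therefore $\limsup_nT_{-n,0}/n\le m-1/\lambda$, that is,
$\limsup_nt_n/n\le m$. With Lemma \ref{l:low} we get $t_n/n\to m$. For
$t\in[t_n,t_{n+1}]$ we have $\pi_0(t)\in[y_{-n-1},y_{-n}]$, so
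$-\pi_0(t)/t\to1/(\lambda m)$. Stationarity gives the same for every car.
\qed

\section{Construction of slow traffic}
\label{S8}

We prove Theorem \ref{t:sharp}. The idea is that $n$ cars in a dense stretch
make about $n^{3/2}$ stops before leaving it, and that one delay much longer
than $n$ at any of these stops holds up the last car. Rare long jumps play a
similar role in the moment conditions for convergence of coalescing walks to
the Brownian web; see Belhaouari, Mountford, Sun and Valle \cite{BMSV}.

The first lemma extends the computation of the final delays in \cite{CFP}.

\begin{lem}
\label{l:dom}
If $F$ is a finite mixture of exponential laws, then $T_{i,j}-y_i$
stochastically dominates a sum of $j-i+1$ independent variables with law $F$.
\end{lem}

\paragraph{Proof}
Let $i<j$ and $I:=I_{i,j}$. Then $W_{I,j}=T_{i,j}>T_{i,j-1}$, while every other
$k\in J_j\cap[i,j]$ satisfies
$W_{k,j}\le T_{I+1,j}\le T_{I,j-1}\le T_{i,j-1}$. So for $x\ge0$ the event
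$\{T_{i,j}-T_{i,j-1}>x\}$ is the disjoint union over $k\in[i,j]$ of the events
$\{k\in J_j,\ \xi_{k,j}>x+z_k\}$, where $z_k:=T_{i,j-1}-W_{k,j-1}$. Therefore
\[
\P(T_{i,j}-T_{i,j-1}>x\,|\,\cG_{j-1})
=\sum_{k=i}^j\P(k\in J_j\,|\,\cG_{j-1})\,\bF(x+z_k).
\]
For $x=0$ the sum equals $1$. A mixture of exponentials satisfies
$\bF(x+z)\ge\bF(x)\bF(z)$. This is trivial for $z\le0$, and for $z>0$ it holds
because two decreasing functions of the random rate are nonnegatively
correlated. So the sum is at least $\bF(x)$, and the lemma follows by induction
on $j$.
\qed

\begin{lem}
\label{l:many}
Consider the Poisson start of density $2$, and let $F$ be a finite mixture of
exponential laws with $m\ge1$. Let $U_n$ be the number of pairs
$0\le i\le j\le n$ with $i\in J_j$. For each $\eps>0$ there is $c>0$ such that
$\P(U_n\ge cn^{3/2})\ge1-\eps$ for all large $n$.
\end{lem}

\paragraph{Proof}
Let $d:=(m-1/2)/3$, let $\sigma^2$ be the variance of $F$, and put
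$w:=\lceil R\sqrt n\,\rceil$, with $R\ge1$ to be chosen. Fix $i\ge0$ and $j$
with $i+w\le j\le n$. Consider the three events
\begin{align*}
&y_k-y_i\le(\tfrac12+d)(k-i)\quad\text{for all }k\ge i+w,\\
&T_{i,j}-y_i\ge m(j-i+1)-dw,\\
&W_{k,j}-y_k<m(j-k+1)+d(k-i)\quad\text{for all }k\in J_j\cap[i+w,j].
\end{align*}
If all three occur, then every $k\in J_j\cap[i+w,j]$ satisfies
\[
W_{k,j}<y_i+m(j-i+1)-d(k-i)\le T_{i,j}.
\]
Thus none of these $k$ is the leader $I_{i,j}$, and $J_j$ meets $[i,i+w)$.

The first event fails with a probability that depends only on $w$ and tends to
zero, by the strong law. The second fails with probability at most $C/R^2$, by
Lemma \ref{l:dom} and Chebyshev's inequality. For the third, stop the centered
walk of jam $k$ after $\min\{L_k,j-k+1\}$ steps. If $k\in J_j$, its value is
$W_{k,j}-y_k-m(j-k+1)$. By Wald's second identity and Lemma \ref{l:tail}, its
second moment is at most $\sigma^2\E\min\{L_0,n\}\le C\sqrt n$. So the third
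event fails with probability at most
\[
\sum_{k\ge i+w}\frac{C\sqrt n}{d^2(k-i)^2}\le\frac CR .
\]
The constants do not depend on $R,i,j$. Hence we can fix $R$ such that, for all
large $n$ and all $i,j$ as above, $\P(J_j\cap[i,i+w)=\emptyset)\le\eps/2$.

Consider the pairs $(i,j)$ in which $i\ge0$ is a multiple of $w$ and
$i+w\le n/2\le j\le n$. For large $n$ there are at least $n^{3/2}/(8R)$ of them.
By Markov's inequality, with probability at least $1-\eps$ the set $J_j$ meets
$[i,i+w)$ for at least half of these pairs. Different pairs give different
stops, so $c=1/(16R)$ will do.
\qed

\paragraph{The delay law}
Replacing $\varphi(x)$ by $\varphi(x)+x$, we may assume $\varphi(x)\ge x$. Let
$\zeta$ be exponential with mean $1$. Since $\varphi(x)\le C(1+x^{3/2})$,
dominated convergence gives
\begin{equation}
\label{small}
\E\varphi(M\zeta)=o(M^{3/2})\qquad\text{as }M\to\infty .
\end{equation}
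We construct iid arrays of delays $\xi^{(0)},\xi^{(1)},\dots$ and integers
$0=n_0<n_1<\dots$. The entries of $\xi^{(0)}$ are exponential with mean $1$. For
$k\ge1$, let $c_k$ be the constant given by Lemma \ref{l:many} for the law of
the entries of $\xi^{(k-1)}$ and $\eps=2^{-k}$. Put
\[
p_k:=\frac{k}{c_kn_k^{3/2}},\qquad M_k:=8^kn_k,
\]
where $n_k$ is so large that the conclusion of that lemma holds for $n=n_k$ and
\begin{equation}
\label{choice}
p_k\,\E\varphi(M_k\zeta)\le2^{-k},\qquad p_k(n_{k-1}+1)^2\le2^{-k}.
\end{equation}
This is possible by \eqref{small}. To obtain $\xi^{(k)}$, replace each entry of
$\xi^{(k-1)}$, independently with probability $p_k$, by a fresh exponential
variable of mean $M_k$. The new law is again a finite mixture of exponentials
with mean at least $1$.

Each entry is replaced finitely often. Let $F$ be the law of its final value.
By \eqref{choice}, $\E\varphi(\xi)\le\E\varphi(\zeta)+1<\infty$ and
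$m\le1+\sum_kp_kM_k\le2$. We claim that for this law and the Poisson start of
density $2$,
\begin{equation}
\label{long}
\P(T_{0,n_k}\ge4^kn_k)\ge1-4\cdot2^{-k}.
\end{equation}

Order the pairs $0\le i\le j\le n_k$ by increasing $j-i$, breaking ties in a
fixed way. With probability at least $1-2^{-k}$, at least $c_kn_k^{3/2}$ of them
are stops in the system with delays $\xi^{(k-1)}$. Given this, with probability
at least $1-e^{-k}$ the delay of one of these stops is replaced at step $k$. Let
$(i,j)$ be the first such stop. By \eqref{rec}, the systems with delays
$\xi^{(k-1)}$ and $\xi^{(k)}$ have the same values of $T$ at all earlier pairs.
So $(i,j)$ is a stop in the second system too, and in that system
$T_{0,n_k}\ge T_{i,j}\ge\xi^{(k)}_{i,j}$. The fresh value is independent of the
choice of $(i,j)$, and is at least $4^kn_k$ with probability at least
$1-2^{-k}$. Finally, by \eqref{choice}, the probability that some entry with
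$0\le i\le j\le n_k$ is replaced after step $k$ is at most $2^{-k}$. This proves
\eqref{long}.

\paragraph{Proof of Theorem \ref{t:sharp}}
In free traffic $|\pi_0(t)|/t\to1$, so it suffices to prove \eqref{zero}.

(a) By stationarity $t_n$ has the law of $T_{0,n}$. By \eqref{long} and the
Borel--Cantelli lemma, $t_{n_k}\ge4^kn_k$ for all large $k$. Since
$|\pi_0(t_{n_k})|=|y_{-n_k}|\sim n_k/2$, we get \eqref{zero}.

(b) A \emph{block of type $k$} consists of $n_k+1$ consecutive cars, separated
by iid exponential gaps of mean $1/2$ and followed by a gap of fixed length
$\Lambda$. Take iid blocks, of type $k\ge3$ with probability proportional to
$4^{-k}/n_k$. The mean number $\mu$ of cars per block is finite. Concatenate the
blocks, size-bias one of them by its number of cars, and give label $0$ to a
uniformly chosen car in it. The gaps then form a stationary ergodic sequence;
see Thorisson \cite[Chapter 8]{Tho}. Their mean is $((\mu-1)/2+\Lambda)/\mu$,
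which equals $1/\lambda$ for a suitable $\Lambda\ge1/2$.

Let $i_r,\dots,j_r$ be the cars of the $r$th block to the left of the block of
car $0$, and put $H_r:=T_{i_r,j_r}-y_{i_r}$. Each $H_r$ depends only on the gaps
and delays inside its block, so these variables are iid. By \eqref{long}, a
block of type $k\ge3$ has $H_r\ge4^kn_k$ with probability at least $1/2$. Hence
$\E H_1=\infty$, and $\limsup_rH_r/r=\infty$ almost surely by the second
Borel--Cantelli lemma. Car $0$ leaves $y_{i_r}$ at time
$T_{i_r,0}-y_{i_r}\ge H_r$, while $|y_{i_r}|/r\to\mu/\lambda$. This gives
\eqref{zero}.
\qed

\section{Final relative positions}
\label{S9}

We prove Theorem \ref{t:poi}. Constant delays just translate the configuration.
For exponential delays, \cite{CFP} proves that a stationary Poisson
configuration with $\lambda m<1$ has Poisson final relative positions of
density $\lambda$ (rescale space and time to make $m=1$). The Palm version of
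the final configuration is $(s_j-s_0;\,j\in\Z)$, so the $h_j$ are iid
exponential.

The converse is analogous to the result of Finch \cite{Fin} on the output of the
$M/G/1$ queue, but it does not follow from it, as the case of constant delays
shows. We use the following result.

\begin{teo}[Lau and Rao \cite{LR}]
\label{t:LR}
Let $\mu$ be a $\sigma$-finite measure on $(0,\infty)$ that is not carried by
the multiples of any positive number. If $\psi\ge0$ is locally integrable on
$[0,\infty)$ and $\psi(x)=\int\psi(x+z)\,\mu(dz)$ for all $x\ge0$, then
$\psi(x)=Ce^{\theta x}$ almost everywhere, for some constants $C$ and $\theta$.
\end{teo}

Assume that the delays are not constant and that $h_0,h_1$ are independent
exponential variables of rate $\lambda$. By Theorem \ref{t:iid},
$\E N_0<\infty$.

\paragraph{The spacing that follows a long spacing}
Let $G:=\{s_{-1}<y_0\}$ and $p:=\P(G)$. The variable $s_{-1}-y_{-1}$ is
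independent of $g_{-1}$. So $p>0$ and, given $G$, the variable $y_0-s_{-1}$ is
exponential with rate $\lambda$. Both $G$ and this variable are independent of
$(T_{0,0},T_{0,1})$. As in \eqref{regen}, on $G$ we have
\[
h_0=(y_0-s_{-1})+\xi_{0,0},\qquad h_1=H:=T_{0,1}-T_{0,0}.
\]
By \eqref{step}, $\P(G^c,\,h_0>u)\le(\E N_0+1)\bF(u)$. Hence for $u,x\ge0$,
\[
e^{-\lambda x}=e^{\lambda u}\,\P(h_0>u,\,h_1>x)
=p\,\E\big[e^{\lambda\min\{u,\xi_{0,0}\}};\,H>x\big]+\Delta(u,x),
\]
where $0\le\Delta(u,x)\le(\E N_0+1)e^{\lambda u}\bF(u)$. Taking $x=0$ and
$u\to\infty$ shows that $\Theta:=\E e^{\lambda\xi}\le1/p$. It follows that
$\Delta(u,x)\to0$ as $u\to\infty$. Therefore $p\Theta=1$ and
\begin{equation}
\label{tilt}
\E\big[e^{\lambda\xi_{0,0}};\,H>x\big]=\Theta e^{-\lambda x},\qquad x\ge0 .
\end{equation}

\paragraph{A functional equation}
By \eqref{rec}, $H=g_0+\xi_{1,1}-\xi_{0,0}$ if this quantity is positive, and
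$H=\xi_{0,1}$ otherwise. So the left side of \eqref{tilt} equals
\[
\E\big[e^{\lambda\xi};\,g+\xi'>x+\xi\big]+\alpha\bF(x),\qquad
\alpha:=\E\big[e^{\lambda\xi};\,g+\xi'\le\xi\big].
\]
Here $0<\alpha<\infty$, by \eqref{coll} and $\Theta<\infty$. For $v\ge0$,
\[
\P(g+\xi'>v)=\E\min\{1,e^{\lambda(\xi'-v)}\}
=\Theta e^{-\lambda v}-\int_0^\infty\lambda e^{\lambda w}\bF(v+w)\,dw .
\]
Put $v=x+\xi$, multiply by $e^{\lambda\xi}$ and take expectations. With the
substitution $z=\xi+w$ we get
\[
\E\big[e^{\lambda\xi};\,g+\xi'>x+\xi\big]
=\Theta e^{-\lambda x}-\int_0^\infty\bF(x+z)\,\lambda e^{\lambda z}F(z)\,dz .
\]
The term $\Theta e^{-\lambda x}$ cancels in \eqref{tilt}, leaving
\[
\bF(x)=\frac\lambda\alpha\int_0^\infty\bF(x+z)\,e^{\lambda z}F(z)\,dz,
\qquad x\ge0 .
\]
By Theorem \ref{t:LR}, $\bF(x)=Ce^{\theta x}$ for almost every $x\ge0$. Since
$\bF$ is right continuous, $\bF(0)=1$ and $\bF(x)\to0$, the delays are
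exponential.
\qed

\section{Final remarks}

For iid gaps that allow collisions, the critical density $1/m$ depends on the
delays only through their mean, although the exact queue of \cite{CFP} is no
longer available. The Poisson law of the final positions is much more fragile.
Unless the delays are exponential or constant, the proof in Section \ref{S9}
shows that it fails already for two consecutive spacings.

For ergodic gaps our description is not complete. Proposition \ref{p:jam}(a)
does not cover $\lambda m=1$, nor bounded delays with $\lambda m>1$. In these
cases Theorem \ref{t:erg} shows, under its moment condition, that the mean speed
is either $1$ or $1/(\lambda m)$, but we have no general criterion for jamming.

We have not considered scaling limits. It would be natural to extend the
Brownian limits of \cite{FR} to iid gaps and delays with sufficiently light
tails. This requires finer estimates on the changes of leader than those used
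here.

\end{document}
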